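# Round-Optimal Distributed Pursuit for Non-Convex Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed greedy pursuit methods such as DINPS find an $\epsilon$-stationary $k$-sparse point of a smooth non-convex objective in $O(\epsilon^{-2})$ rounds of communication, whatever the cardinality $k$. We ask how the optimal number of rounds depends on $k$. Suppose that the master learns about the other machines through function values and gradients, and that the dimension is large compared with the number of evaluations. We prove that the answer is
$$\Theta\big(\epsilon^{-2+2^{2-k}}\big),$$
with constants independent of $k$. The exponents for $k=1,2,3,4$ are $0,1,3/2,7/4$. The known rate can therefore be improved polynomially for every fixed $k$, yet it is optimal as soon as $k$ reaches $\log_2\log_2(1/\epsilon)$. Earlier round lower bounds of order $\epsilon^{-2}$ need about $\epsilon^{-2}$ non-zero coordinates. The upper bound is attained by a recursive pursuit method. For smooth objectives, a variant with only one full gradient per round loses at most a logarithmic factor.

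## 1 Introduction

We study the cardinality-constrained problem
$$\min_{w\in\Omega_k}F(w):=\frac1m\sum_{j=1}^mF_j(w),\qquad \Omega_k:=\{w\in\mathbb R^p:\|w\|_0\le k\}.\tag{1}$$
Here $m\ge2$, and $F_j$ is a continuously differentiable, possibly non-convex loss held by machine $j$. Machine 1 is the master. It knows $F_1$ and has to learn about $R:=F-F_1$ by communicating. From the value and gradient of $R$ at $v$ it can form the model
$$M_\lambda(u;v):=F_1(u)+R(v)+\langle\nabla R(v),u-v\rangle+\tfrac\lambda2\|u-v\|^2 .$$
The DINPS method of Liu et al. (2019), in its non-convex form with $\eta=1$ and exact local solves, moves from $w$ to a minimizer of $M_\gamma(\cdot\,;w)$ over $\Omega_k$. We call $w\in\Omega_k$ **$\epsilon$-stationary** if it nearly solves its own local problem:
$$F(w)-\min_{u\in\Omega_k}M_\gamma(u;w)\le\frac{\epsilon^2}{2\gamma}.\tag{2}$$
For $F_1=0$ and $k=p$, this is exactly $\|\nabla F(w)\|\le\epsilon$.

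In one **round**, the master broadcasts a finite list of query points. For a **long query**, each machine returns its loss and its full gradient. For a **short query**, made at a $k$-sparse point, it returns its loss and at most $k$ specified gradient entries. The master may randomize, and its computation is not restricted. Given a bound $\Delta\ge F(0)-\inf_{\Omega_k}F$, we state all results in terms of
$$N:=2\gamma\Delta/\epsilon^2,\qquad \alpha_k:=2^{1-k}.$$

### 1.1 Related work and motivation

**Greedy pursuit for non-convex objectives.** With $F_1=0$, the above iteration is iterative hard thresholding (IHT), whose fixed points are the $L$-stationary points of Beck & Eldar (2013). With a general $F_1$ it is a sparse form of DANE (Shamir et al., 2014). Liu et al. (2019, Theorem 3) prove a $1/t$ rate for the squared gradient norm of DINPS, up to a floor caused by the sparse local solutions. Criterion (2) has no such floor, and the usual descent argument meets it in $O(N)$ rounds. We know of no better bound under these smoothness assumptions for any $k\ge2$.

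**Lower bounds for stationary points.** Without constraints, $\Omega(N)$ queries are necessary (Carmon et al., 2020). So are $\Omega(N)$ rounds of parallel queries (Zhou et al., 2025). The stationary points of these hard instances have at least order $N$ non-zero entries, so the bounds apply to (1) only for $k\gtrsim N$. Lower bounds are also known in fixed dimension (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023). A recent preprint shows that the query count of gradient descent is optimal, up to logarithms, in every fixed dimension $d\ge6$ (arXiv:2612.42959). Such instances do not force many rounds in our setting, because a grid of $N^{O(d)}$ points solves them in $O(1)$ rounds.

**Motivation.** Problem (1) lies between these two situations. Each support is a $k$-dimensional space that can be searched in one round, but useful supports have to be discovered from gradients. The rate of Liu et al. has no explicit dependence on $k$. Does a cardinality constraint reduce the number of rounds, as low dimension does, and if so, for how large a $k$?

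### 1.2 Overview of our approach and contribution

We show that the optimal number of rounds is
$$\Theta\big(N^{1-2^{1-k}}\big).\tag{3}$$

The upper bound (Theorem 1) is attained by a new method, Pinned Newton-type PurSuit (PNPS). After the subspace of the currently large coordinates has been searched, further progress forces a new coordinate to become large. That coordinate cannot leave the support for a while, so the remaining problem has one fewer free slot. Recursing on this observation gives (3). Theorem 2 shows that the saving does not come from sending many full gradients at once.

The lower bound (Theorem 3) holds for randomized protocols with arbitrary, even dense, query points. It uses a smooth function whose coordinates are the nodes of a tree of depth at most $k-1$. All nodes must be discovered one after another, although only one root-to-node path is large at any near-critical point. In particular, the $1/t$ rate of DINPS is optimal if and only if $k\ge\log_2\log_2N-O(1)$.

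### 1.3 Notation and organization

**Notation.** For $P\subseteq[p]$, we write $\mathbb R^P$ for the vectors supported in $P$ and $w_P$ for the projection of $w$ onto $\mathbb R^P$. The $k$-th largest absolute entry of $w$ is $|w|_{(k)}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute, and $N\ge2$ throughout.

**Organization.** Section 2 describes PNPS. Sections 3 and 4 state the upper and lower bounds. Section 5 credits further related ideas, and Section 6 concludes. The appendices contain the proofs.

## 2 The PNPS Method

Replacing each $F_j$ by $\lambda F_j(\cdot/\mu)$ turns $(\gamma,\epsilon,\Delta)$ into $(\lambda\gamma/\mu^2,\lambda\epsilon/\mu,\lambda\Delta)$. This preserves (2) and $N$, and it connects any two triples with the same $N$. In this section and in Appendix B we use the units
$$\gamma=3,\qquad \epsilon^2/(2\gamma)=1,\qquad \Delta=N.$$
PNPS is built from three operations. Each takes at most two rounds, including a short query for the value of $F$ at its output.

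*Local Newton-type step.* $\mathrm{Step}(w)$ makes a long query at $w$. If (2) holds, the whole algorithm halts and outputs $w$. Otherwise the operation returns a minimizer of $M_3(\cdot\,;w)$ over $\Omega_k$.

*Penalized subspace search.* $\mathrm{Sweep}(w,P,c)$ queries a $\frac12$-net $V$ of the ball $\{v\in\mathbb R^P:\|v-w_P\|\le2N\}$, with $|V|\le(1+8N)^{|P|}$. A *long* sweep uses long queries and the search set $Z=\Omega_k$. A *short* sweep asks only for the gradient entries in $P$ and uses $Z=\mathbb R^P$. The master finds $u'\in Z$ that minimizes
$$\min_{v\in V}M_1(u';v)+c\,\|(u'-w)_P\|\tag{4}$$
to within $\frac14$. The operation returns $u'$ if its value in (4) is below $F(w)$, and $w$ otherwise.

*Search within the support.* $\mathrm{Polish}(w)$ is the short $\mathrm{Sweep}(w,\mathrm{supp}(w),1)$.

---

**Algorithm 1: Pinned Newton-type PurSuit (PNPS)**

**Parameters:** $c_j=\frac12+2^{-j-1}$ and $B_j=4^{j+4}$ for $j\ge0$.

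**Run** $\mathrm{Descend}(0,\emptyset,\lfloor N\rfloor+1)$.

**Procedure** $\mathrm{Descend}(w,P,G)$. Set $j=k-|P|$ and $z=w$. After every update of $z$, return $z$ if $F(w)-F(z)\ge G$.

1. If $G\le B_j^2$, repeat $z\leftarrow\mathrm{Step}(z)$.
2. Otherwise set $z\leftarrow\mathrm{Sweep}(z,P,c_j)$.
3. If $j=1$, repeat: $z\leftarrow\mathrm{Polish}(z)$, then $z\leftarrow\mathrm{Step}(z)$.
4. If $j\ge2$, perform $z\leftarrow\mathrm{Step}(z)$ $B_j$ times (stage 1). Then, in each stage $s=2,3,\dots$, do the following $B_j$ times:
   - $z\leftarrow\mathrm{Polish}(z)$;
   - choose $i\notin P$ with $|z_i|$ largest;
   - $z\leftarrow\mathrm{Descend}(z,P\cup\{i\},s)$.

---

The sweep in line 2 is long in Theorem 1 and short in Theorem 2.

The coordinates in $P$ are *pinned*. They will have magnitude at least $4G$, and every move of $z_P$ is paid for by a proportional decrease of $F$. They therefore stay in the support until the target $G$ is met. The penalty in (4) keeps the sweep from breaking this rule.

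After the sweep, a further decrease of $g$ forces an unpinned coordinate of size about $\sqrt g$. A target $G$ with $j$ free slots thus splits into about $\sqrt G$ targets of size $\sqrt G$ with $j-1$ free slots. With one free slot, any target costs $O(1)$ rounds when sweeps are long. This recursion has the solution $G^{1-\alpha_j}$.

## 3 Analysis of the Upper Bound

### 3.1 Preliminaries

**Definition 1** (Restricted Smoothness). *A function $f$ is restricted $L$-smooth if $|f(u)-f(v)-\langle\nabla f(v),u-v\rangle|\le\frac L2\|u-v\|^2$ for all $u,v\in\Omega_k$. It is $L$-smooth if this holds for all $u,v$.*

**Assumption 1.** *The function $R=F-F_1$ is restricted $(\gamma/3)$-smooth, and $F(0)-\inf_{\Omega_k}F\le\Delta$.*

The assumption constrains only the difference between the local and global losses, so $\gamma$ can be small when the machines hold similar data. If every $F_j$ is restricted $L$-smooth, then $\gamma=6L$ is valid. The upper bounds also hold with $F_1$ replaced by $0$ in $M_\lambda$ and $R$, which is the IHT setting.

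Criterion (2) implies an approximate form of the condition of Beck & Eldar (2013).

**Proposition 1.** *Let $F_1$ be restricted $L_1$-smooth, and put $\gamma'=\gamma+L_1$ and $\epsilon'=\epsilon\sqrt{\gamma'/\gamma}$. Every $\epsilon$-stationary $w$ satisfies*
$$\|(\nabla F(w))_{\mathrm{supp}(w)}\|\le\epsilon',\qquad\|\nabla F(w)\|_\infty\le\epsilon'+\gamma'|w|_{(k)}.$$

*Proof.* Deferred to Appendix A. □

### 3.2 Results for long sweeps

**Theorem 1.** *Under Assumption 1, for every $k\ge1$, PNPS with long sweeps outputs an $\epsilon$-stationary point within $O(N^{1-\alpha_k})$ rounds. Each round has at most $(1+8N)^k$ queries, all at $k$-sparse points.*

*Proof.* Deferred to Appendix B. □

DINPS itself does not achieve this bound. Take $F_1=0$, and let $F$ depend only on $w_1$, with slope $-2\epsilon$ until it has decreased by $\Delta/2$. Each step gains $4\epsilon^2/\gamma$, so DINPS uses $\Omega(N)$ rounds even for $k=1$.

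### 3.3 Results for one full gradient per round

**Theorem 2.** *Suppose that Assumption 1 holds and that $F$ is also restricted $(\gamma/3)$-smooth. Then PNPS with short sweeps outputs an $\epsilon$-stationary point within*
$$O\big(N^{1-\alpha_k}(1+\alpha_k\log N)\big)$$
*rounds. Each round has at most one long query and at most $(1+8N)^k$ short queries.*

*Proof.* Deferred to Appendix B. □

Each machine then sends $O\big(pN^{1-\alpha_k}(1+\alpha_k\log N)\big)+N^{O(k)}$ numbers in total, against a worst case of $\Theta(pN)$ for DINPS. For fixed $k$ and large enough $p$, the total traffic also improves by a power of $N$.

## 4 Analysis of the Lower Bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge C$, $Q\ge1$, $p\ge CN^5Q$ and $2\le k\le p$. Consider a randomized protocol that makes at most $Q$ queries, at arbitrary points of $\mathbb R^p$, in fewer than $cN^{1-\alpha_k}$ rounds. On some instance satisfying Assumption 1, it outputs an $\epsilon$-stationary point with probability at most $1/10$. In this instance $F_1=0$ and $F$ is $(\gamma/3)$-smooth on all of $\mathbb R^p$.*

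*Proof.* Deferred to Appendix C. □

In the hard instance, the large coordinates select a path in an ordered tree. The gradient then reveals only the next node in depth-first order. Raising that node's coordinate lowers $F$ and releases the branch it replaces, which frees slots in the support. Smoothness allows a coordinate of size $a$ to control differences of order $a^2$ in $F$. The scales can therefore square from one level to the next, and depth $\log_2\log_2N$ suffices for $\Omega(N)$ nodes.

Theorems 1 and 3 combine to give (3).

**Corollary 1.** *Fix $k\ge2$ and $N\ge C$. Consider families of protocols, one for each dimension $p$, that make $o(p)$ queries and succeed with probability at least $1/2$ under Assumption 1. The least number of rounds that such a family can guarantee for all $p$ is $\Theta(N^{1-2^{1-k}})$. This is $\Theta(N)$ if and only if $k\ge\log_2\log_2N-O(1)$.*

**Remark 1.** The lower bound also holds for the criterion $\|\nabla F(w)\|\le\epsilon$ used by Liu et al. (2019), because for $F_1=0$ that criterion implies (2). The hard instance has a $k$-sparse point with zero gradient, so the criterion is attainable there.

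**Remark 2.** Theorem 3 is an oracle bound for worst-case losses. It covers distributed IHT and the single-master form of DINPS, even when they are given many additional queries per round. It does not cover protocols in which the workers send arbitrary functions of their losses. Some limit on $Q$ is needed, since otherwise all $\binom pk$ supports could be searched at once.

## 5 Other Related Work

**Searching subspaces.** Optimizing within a support between gradient evaluations is the idea of hard thresholding pursuit (Foucart, 2011). Sparse network training likewise uses full gradients only occasionally (Evci et al., 2020). Grid search as a warm start for descent is due to Vavasis (1993). The penalty in (4) comes from the variational principle of Ekeland (1974). Our invariant that distance is paid for by descent, with slowly varying slopes, parallels the unreachability argument of Hollender & Zampetakis (2023), which builds on Bubeck & Mikulincer (2020). What is new in the upper bound is the pinning recursion.

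**Hard instances.** Revealing one coordinate per round through a randomly hidden chain follows Carmon et al. (2020) and Zhou et al. (2025). We smooth a set function by its multilinear extension (Owen, 1972). What is new in the lower bound is the tree, which lets a long chain be followed with few non-zero entries and no spurious stationary points. Exponents of a similar form arise in batched bandits (Perchet et al., 2016), where they depend on the number of batches.

## 6 Conclusion

In the evaluation model, a cardinality constraint lowers the round complexity of non-convex distributed learning from $N$ to $N^{1-2^{1-k}}$. The gain is polynomial for each fixed $k$ and disappears at doubly logarithmic sparsity. At the sparsity levels of network pruning, the rate of DINPS is therefore optimal in this model. PNPS is a theoretical method: its grids and constants are large, and we report no experiments. We leave open whether the logarithm in Theorem 2 is necessary, and what happens for arbitrary messages.

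## A Proof of Proposition 1

Let $g=\nabla F(w)$ and $S=\mathrm{supp}(w)$. By (2) and the smoothness of $F_1$,
$$-\langle g,u-w\rangle-\frac{\gamma'}2\|u-w\|^2\le\frac{\epsilon'^2}{2\gamma'}\qquad\text{for all }u\in\Omega_k.$$
The choice $u=w-g_S/\gamma'$ gives $\|g_S\|\le\epsilon'$.

Now let $i\notin S$. If $|S|<k$, the choice $u=w-g_ie_i/\gamma'$ gives $|g_i|\le\epsilon'$. Otherwise pick $l\in S$ with $|w_l|=|w|_{(k)}$ and take $u=w-w_le_l-g_ie_i/\gamma'$. This gives
$$g_i^2\le\epsilon'^2+2\gamma'|g_lw_l|+\gamma'^2w_l^2\le(\epsilon'+\gamma'|w_l|)^2.\qquad□$$

## B Proofs of Theorems 1 and 2

In the units of Section 2, Assumption 1 gives, for all $u,v\in\Omega_k$,
$$F(u)\le M_1(u;v)\le F(u)+\|u-v\|^2\le M_3(u;v).\tag{5}$$
In particular, the minimum in Step is attained and (4) is bounded below. We often use the inequality $d\le d^2+\frac14$.

### B.1 The operations

**Lemma 1.** *Let $w\in\Omega_k$ with $F(w)\le F(0)$.*

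*(a) If $\mathrm{Step}(w)$ returns $w^+$, then $F(w)-F(w^+)>1+\|w^+-w\|^2$.*

*(b) Let $|P|\le k$, $c\in[\frac12,1]$ and $u=\mathrm{Sweep}(w,P,c)$. Then $F(w)-F(u)\ge c\|(u-w)_P\|$, and*
$$F(u)\le F(y)+\|y_{P^c}\|^2+c\|(y-u)_P\|+\tfrac12\qquad\text{for all }y\in Z.\tag{6}$$

*Proof.* Part (a) follows from (5) and the failure of (2).

For (b), let $\mu$ be the smaller of $F(w)$ and the value of (4) at $u'$. By (5),
$$F(u)+c\|(u-w)_P\|\le\mu\le F(w),$$
which proves the first claim. By the triangle inequality, (6) follows once we show
$$\mu\le F(y)+\|y_{P^c}\|^2+c\|(y-w)_P\|+\tfrac12 .$$
If $\|(y-w)_P\|>2N$, the right side is at least $F(y)+N\ge F(w)\ge\mu$. Otherwise some $v\in V$ has $\|y-v\|^2\le\|y_{P^c}\|^2+\frac14$. The bound then follows from (5) and the $\frac14$-optimality of $u'$. □

No operation increases $F$, so Lemma 1 applies throughout the run. If $z$ is obtained by polishing a point with support $J$, then $z\in\mathbb R^J$ and (6) reads
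$$F(z)\le F(y)+\|y-z\|+\tfrac12\qquad\text{for all }y\in\mathbb R^J.\tag{7}$$

### B.2 The pinning invariant

Call $\mathrm{Descend}(w,P,G)$ *admissible* if $|w_i|\ge4G$ for all $i\in P$.

**Lemma 2.** *In the setting of either theorem, an admissible call with $j=k-|P|\ge1$ has the following properties.*

*(a) If it returns $z$, then $F(w)-F(z)\ge\max\{G,\,c_j\|(z-w)_P\|\}$.*

*(b) Its inner calls are admissible and have targets at most $\sqrt G$.*

*(c) If $j=1$, it uses $O(1)$ operations with long sweeps and $O(1+\log G)$ operations with short sweeps.*

*Proof.* We use induction on $j$. If line 1 applies, all claims follow from Lemma 1(a). Otherwise let $u$ be the output of line 2, and write $g=F(u)-F(z)$ for the current $z$.

Each update after line 2 lowers $F$ by at least $c_{j-1}$ times the distance moved by $z_P$. For Step and Polish this follows from Lemma 1, since $c_{j-1}\le1$. For an admissible inner call it is the induction hypothesis. We verify below that each inner call is admissible, using only the updates that precede it. Summing over updates gives
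$$g\ge c_{j-1}\|(z-u)_P\|,\qquad F(w)-F(z)\ge c_j\|(z-w)_P\|.\tag{8}$$
This proves (a). Since $c_j>\frac12$, it also shows that whenever the return test fails,
$$g<G\qquad\text{and}\qquad|z_i|>2G\quad\text{for all }i\in P.\tag{9}$$
At such times $z$ has at most $j$ non-zero entries outside $P$.

*Progress forces mass outside $P$.* We claim that after each Polish,
$$g\le2\|z_{P^c}\|^2+2+c_j\|(z-u)_P\|.\tag{10}$$
With long sweeps, this follows from (6) with $y=z$. With short sweeps, the smoothness of $F$ gives
$$F(z_P)+F(z+z_{P^c})\le2F(z)+\|z_{P^c}\|^2 .$$
Applying (7) with $y=z+z_{P^c}$, we obtain
$$F(z_P)\le F(z)+\|z_{P^c}\|^2+\|z_{P^c}\|+\tfrac12\le F(z)+2\|z_{P^c}\|^2+\tfrac34 .$$
Now (6) with $y=z_P$ gives (10).

Since $1-c_j/c_{j-1}\ge2^{-j-1}$, inequalities (8) and (10) yield
$$1+\|z_{P^c}\|^2\ge2^{-j-2}g.\tag{11}$$

*Proof of (b).* Consider an inner call in stage $s\ge2$. The earlier stages ensure
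$$G>g\ge B_js(s-1)/2\ge B_js^2/4.\tag{12}$$
Hence $s\le\sqrt G$ and $4s\le2G$. By (9), the entries of $z$ in $P$ have magnitude at least $4s$. For the new index $i$, (11) and (12) give
$$1+jz_i^2\ge2^{j+4}s^2\ge(16j+1)s^2 .$$
So $|z_i|\ge4s$, and the call is admissible.

*Proof of (c).* Consider a pass through line 3 that neither halts nor returns. Let $J$ be the support before the Polish, $z$ the polished point, and $z^+=\mathrm{Step}(z)$. If $z^+\in\mathbb R^J$, then (7) gives $F(z)\le F(z^+)+\|z^+-z\|^2+\frac34$, contradicting Lemma 1(a).

By (9) and $|P|=k-1$, we therefore have $\mathrm{supp}(z^+)=P\cup\{l\}$ with $l\notin J$. Writing $d=\|(z^+-z)_P\|$, we get
$$\|z^+-z\|^2=d^2+\|z^+_{P^c}\|^2+\|z_{P^c}\|^2 .$$

With long sweeps, apply (6) with $y=z^+$, and use $\|(z-u)_P\|\le F(u)-F(z)$ from (8):
$$\begin{aligned}F(u)&\le F(z^+)+\|z^+_{P^c}\|^2+d+\|(z-u)_P\|+\tfrac12\\&\le F(z^+)+\|z^+-z\|^2+\tfrac34+F(u)-F(z)<F(u).\end{aligned}$$
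This is impossible, so the first pass ends the call.

With short sweeps, Lemma 1(a) and (11) show that the Step gains more than $1+\|z_{P^c}\|^2\ge\max\{1,g/8\}$. Since $g<G$, there are $O(1+\log G)$ passes. □

### B.3 Counting rounds

The initial call is admissible. By Lemma 2(b), all calls are admissible, and those with $j=1$ have $G\le(N+1)^{\alpha_k}$. Each of the latter uses at most $K_1$ operations, where $K_1=O(1)$ for long sweeps and $K_1=O(1+\alpha_k\log N)$ for short sweeps. We show by induction that every call with $j$ free slots uses at most $K_jG^{1-\alpha_j}$ operations, where $K_j=O(K_1)$ uniformly in $j$.

Let $j\ge2$, so that $\alpha_j\le\frac12$ and $\alpha_{j-1}=2\alpha_j$. If $G\le B_j^2$, the call uses at most $G\le B_j^{2\alpha_j}G^{1-\alpha_j}$ operations.

Otherwise put $x=\sqrt{2G/B_j}$, so that $2/x\le2^{-j}$. By (12), the last stage $s_*$ entered satisfies $s_*\le x+1$. The operations outside inner calls number at most
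$$1+B_js_*\le3\sqrt{B_jG}\le3B_j^{2\alpha_j-1/2}\,G^{1-\alpha_j}.$$
The inner calls use at most
$$B_jK_{j-1}\sum_{s\le s_*}s^{1-2\alpha_j}\le B_jK_{j-1}\frac{(x+2)^{2-2\alpha_j}}{2-2\alpha_j}\le\beta_jK_{j-1}G^{1-\alpha_j},$$
where $\beta_j=B_j^{\alpha_j}(1+2^{-j})^2/(1-\alpha_j)$. We may therefore take
$$K_j=\max\big\{B_j^{2\alpha_j},\ \beta_jK_{j-1}+3B_j^{2\alpha_j-1/2}\big\}.$$
Here $\log\beta_j=O(j2^{-j})$, the numbers $B_j^{2\alpha_j}$ are bounded, and $\sum_jB_j^{-1/2}<\infty$. Hence $K_j=O(K_1)$.

The initial call cannot return, because its target exceeds $N$. It therefore halts at an $\epsilon$-stationary point after $O(K_1N^{1-\alpha_k})$ operations. The query counts follow from the definitions of the operations. This proves both theorems. □

## C Proof of Theorem 3

### C.1 The tree

For an integer $r\ge1$ and a real $q\ge2$, put $D_0=0$ and, for $1\le\ell\le r$,
$$D_\ell=16^{\ell+2}q^{2^\ell},\qquad a_\ell=2^\ell\sqrt{D_\ell},\qquad b_\ell=\Big\lfloor\frac{D_\ell}{a_\ell+D_{\ell-1}}\Big\rfloor .$$
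Then $a_1=128q$ and $a_{\ell+1}\ge8a_\ell$. For $\ell\ge2$ we also have $a_\ell=2^{-\ell}D_{\ell-1}$.

Take an ordered tree with its root at level $r+1$ and its leaves at level 1, in which each node at level $\ell+1$ has $b_\ell$ children. Number the nodes $0,1,\dots,T$ in depth-first preorder. A non-root node $v$ at level $\ell$ has weight $a(v)=a_\ell$. By induction, the proper descendants of a node at level $\ell+1$ have total weight at most $D_\ell$.

**Lemma 3.** *For every $k\ge2$ and $D\ge2^{14}$, there are $r\le k-1$ and $q\ge2$ with $D_r=D$ and $2^{-14}D^{1-\alpha_k}\le T\le D$.*

*Proof.* Take the largest $r\le k-1$ with $16^{r+2}2^{2^r}\le D$, and define $q$ by $D_r=D$. If $r=k-1$, then $q\le D^{\alpha_k}$. Otherwise $q^{2^r}<16\cdot2^{2^{r+1}}$, so $q<16$. In both cases $q\le16D^{\alpha_k}$.

We have $b_1\ge D_1/(2a_1)$. For $\ell\ge2$, the inequality $D_\ell/D_{\ell-1}\ge2^\ell$ gives $b_\ell\ge(1-2^{1-\ell})D_\ell/D_{\ell-1}$. Since $\prod_{\ell\ge2}(1-2^{1-\ell})>\frac14$,
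$$T\ge\prod_\ell b_\ell\ge\frac D{8a_1}=\frac D{2^{10}q}.$$
Finally, $T\le\sum_va(v)\le D$. □

The *walk* of a set $S\subseteq[T]$ starts at the root. While the current node has a child in $S$, it moves to the last such child. Let $\tau(S)$ be the node where it stops.

For a node $t$, let $A(t)$ be the set of non-root nodes on the path from the root to $t$, including $t$. Let $E(t)$ consist of $A(t)$, the later siblings of members of $A(t)$, and the children of $t$. Two facts follow directly from these definitions.

- **(W1)** We have $v\in E(\tau(S))$ if and only if the walk of $S$ visits the parent of $v$ and no later sibling of $v$ lies in $S$. This condition does not depend on whether $v\in S$. If it holds, the walk of $S\cup\{v\}$ visits $v$. If it fails, adding or removing $v$ leaves the walk unchanged.
- **(W2)** Every member of $E(t)\setminus A(t)$ exceeds $t$. If $t<T$, then $t+1$ is such a member.

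### C.2 The function

Let $0<\epsilon\le\frac1{10}$. Define $h$ and $d_a$ by $h(0)=d_a(0)=0$ and
$$h'(y)=\max\{-1,\min\{y,1\}\},\qquad d_a'(y)=2\min\{(y-\epsilon)_+,\,1,\,(a-y)_+\}.$$
Then $h\ge0$ and $0\le d_a\le2a$. For $a\ge128$ and $y\le a/2$, a direct check gives
$$h'(y)-d_a'(y)\le\epsilon,\qquad\text{and}\qquad h'(y)-d_a'(y)<-\epsilon\ \text{ if }|y|>3\epsilon.\tag{13}$$

For $x\in\mathbb R^T$, with the convention $x_{T+1}=0$, define the reward
$$\rho(S;x)=5\sum_{v=1}^{\tau(S)}a(v)+\sum_{v\in E(\tau(S))}d_{a(v)}(x_v)+\arctan x_{\tau(S)+1}.$$
Fix a smooth non-decreasing function $\theta$ that equals $0$ on $(-\infty,\frac14]$ and $\frac\pi2$ on $[\frac12,\infty)$. Let $\mathbf S$ contain each $v$ independently with probability $\chi_v(x_v)=\sin^2\theta(x_v/a(v))$. Set
$$\Phi(x)=\mathbb E\,\rho(\mathbf S;x),\qquad f(x)=\sum_{v=1}^Th(x_v)-\Phi(x).$$
Note that $\Phi(0)=0$ and $|\Phi|\le8D_r$.

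**Lemma 4.** *The function $\Phi$ is $O(1)$-smooth on $\mathbb R^T$, uniformly in $r$, $q$ and $\epsilon$.*

*Proof.* Let $\tau_\ell$ be the end of the walk when it is cut off after $r+1-\ell$ moves. Thus $\tau_{r+1}=0$ and $\tau_1=\tau$. Write $\rho=\sum_{\ell=1}^r\rho_\ell$, where
$$\rho_\ell=5\sum_{\tau_{\ell+1}<v\le\tau_\ell}a(v)+\sum_{v\in E(\tau)\text{ at level }\ell}d_{a_\ell}(x_v),$$
and the arctangent term is added to $\rho_1$. By (W1), $\rho_\ell$ depends on $S$ only through its nodes at levels $\ge\ell$. Both sums run over proper descendants of a single node at level $\ell+1$. Hence
$$|\rho_\ell|\le8D_\ell,\qquad\|\nabla_x\rho_\ell\|\le2\sqrt{b_\ell}+1\le3\sqrt{D_\ell}.$$

Let $\theta_v=\theta(x_v/a(v))$, and let $\Psi=\bigotimes_v(\cos\theta_v,\sin\theta_v)$, where $v$ runs over the nodes at levels $\ge\ell$. This is a unit vector indexed by subsets $S$ of those nodes, and
$$\Phi_\ell:=\mathbb E\rho_\ell=\sum_S\Psi_S^2\,\rho_\ell(S;x).$$

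Use dots for derivatives along a unit-speed line. Second derivatives exist except at finitely many points of the line. Since $a(v)\ge a_\ell$, we have $\|\dot\theta\|=O(1/a_\ell)$ and $\|\ddot\theta\|=O(1/a_\ell^2)$.

Let $\Psi^v$ and $\Psi^{uv}$ be obtained from $\Psi$ by rotating the indicated factors through a right angle. These vectors and $\Psi$ are orthonormal, and
$$\dot\Psi=\sum_v\dot\theta_v\Psi^v,\qquad\ddot\Psi=\sum_v\ddot\theta_v\Psi^v-\|\dot\theta\|^2\Psi+2\sum_{u<v}\dot\theta_u\dot\theta_v\Psi^{uv}.$$
Thus $\|\dot\Psi\|=O(1/a_\ell)$ and $\|\ddot\Psi\|=O(1/a_\ell^2)$. By the product rule and Cauchy–Schwarz,
$$|\ddot\Phi_\ell-\mathbb E\ddot\rho_\ell|\le16D_\ell\big(\|\dot\Psi\|^2+\|\ddot\Psi\|\big)+12\sqrt{D_\ell}\,\|\dot\Psi\|=O(2^{-\ell}).$$
Finally, $\rho(S;\cdot)$ is separable, with second derivatives at most 3 in absolute value. So $|\sum_\ell\mathbb E\ddot\rho_\ell|\le3$. Summing over $\ell$ gives $|\ddot\Phi|=O(1)$, which suffices because $\Phi$ is continuously differentiable. □

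**Lemma 5.** *For all $S$, $v$ and $x$, we have $\rho(S\cup\{v\};x)\ge\rho(S;x)$.*

*Proof.* Let $t=\tau(S)$ and $t'=\tau(S\cup\{v\})$. By (W1), we may assume that $v\notin S$ and $v\in E(t)$. Then $t<v\le t'$.

The two walks agree up to the parent of $v$. By (W1), any $u\in E(t)\setminus E(t')$ is an earlier sibling of $v$ or a descendant of one. So $u<v$, and the level of $u$ is at most that of $v$. By (W2), either $t<u<v$ or $u\in A(t)$.

Nodes of the second kind lie at distinct levels, so their total weight is at most $2a(v)$. The second sum in $\rho$ therefore falls by at most $2\sum_{t<u<v}a(u)+4a(v)$. The arctangent falls by at most $\pi\le a(v)$. The first term rises by at least $5\sum_{t<u\le v}a(u)$, which covers both losses. □

**Lemma 6.** *Suppose that $|\partial_vf(x)|\le\epsilon$ for every $v\in\mathrm{supp}(x)$. Then there is a node $t$ such that $x_v\ge a(v)/2$ for $v\in A(t)$ and $|x_v|\le3\epsilon$ for all other $v$. If $t<T$, then $\partial_{t+1}f(x)\le-\frac12$.*

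*Proof.* Differentiating $f$ gives
$$\begin{aligned}\partial_vf={}&h'(x_v)-d'_{a(v)}(x_v)\Pr[v\in E(\tau(\mathbf S))]-\frac{\Pr[\tau(\mathbf S)=v-1]}{1+x_v^2}\\&-\chi_v'(x_v)\,\mathbb E\big[\rho(\mathbf S\cup\{v\};x)-\rho(\mathbf S\setminus\{v\};x)\big].\end{aligned}\tag{14}$$
By Lemma 5, the second line is non-positive. Let $S^+=\{v:\chi_v(x_v)>0\}$ and $t=\tau(S^+)$. Almost surely, $\mathbf S\subseteq S^+$.

We treat the nodes $v\in A(t)$ from the top down. Suppose that the members of $A(t)$ above $v$ lie in $\mathbf S$ almost surely. No member of $A(t)$ has a later sibling in $S^+$, so (W1) gives $v\in E(\tau(\mathbf S))$ almost surely. Also $x_v>a(v)/4$, since $v\in S^+$. If $x_v<a(v)/2$, then (14) gives $\partial_vf\le1-2=-1$, a contradiction. Hence $x_v\ge a(v)/2$, and $v\in\mathbf S$ almost surely. It follows that $\tau(\mathbf S)=t$ almost surely.

Now let $v\notin A(t)$.

- If $v\notin E(t)$, the second line of (14) vanishes by (W1), and $v\ne t+1$ by (W2). So $\partial_vf=h'(x_v)$, which forces $|x_v|\le\epsilon$.
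- If $v\in E(t)$, then $v\notin S^+$, for otherwise the walk of $S^+$ would visit $v$. Thus $\chi_v(x_v)=\chi_v'(x_v)=0$ and $x_v<a(v)/2$. Formula (14) becomes
$$\partial_vf=h'(x_v)-d'_{a(v)}(x_v)-\frac{\mathbf 1\{v=t+1\}}{1+x_v^2},$$
and (13) forces $|x_v|\le3\epsilon$.

When $t<T$, the node $v=t+1$ falls under the second case. This gives $\partial_{t+1}f\le\epsilon-1/(1+9\epsilon^2)\le-\frac12$. □

### C.3 Embedding the tree

Let $D$ exceed a sufficiently large absolute constant, and take the tree from Lemma 3. Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For an injection $\sigma:[T]\to[p]$, write $w_\sigma=(w_{\sigma(1)},\dots,w_{\sigma(T)})$ and define
$$F^\sigma(w)=\sum_{i=1}^ph(w_i)-\zeta\big(\|w\|/D^2\big)\,\Phi(w_\sigma).$$

Lemma 4 and $|\Phi|\le8D$ imply $\|\nabla\Phi\|=O(\sqrt D)$. The cutoff factor has gradient $O(D^{-2})$ and Hessian $O(D^{-4})$. So $F^\sigma$ is $L_0$-smooth for an absolute constant $L_0\ge1$ that does not depend on $\epsilon$. Set
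$$\gamma=3L_0,\qquad\epsilon=\frac1{10\gamma},\qquad\Delta=8D,\qquad F_1=0,\qquad F_2=\dots=F_m=\frac m{m-1}F^\sigma .$$
Then $F=F^\sigma$ and Assumption 1 holds. Moreover, $N$ is an absolute multiple of $D$. By choosing $D$ and rescaling as in Section 2, we obtain any prescribed $(\gamma,\epsilon,\Delta)$ with $N\ge C$.

**Lemma 7.** *Every $\epsilon$-stationary $w$ satisfies $\|w\|\le D^2$ and $w_{\sigma(T)}\ge1$.*

*Proof.* By Proposition 1 with $L_1=0$, the gradient restricted to $\mathrm{supp}(w)$ has norm at most $\epsilon$. Let $x=w_\sigma$, and let $w'$ be the part of $w$ outside the image of $\sigma$.

Suppose that $\|w\|>D^2$. The gradient term that comes from differentiating the cutoff has norm $O(1/D)\le\frac14$.

- If $\|w'\|\ge1$, the vector $(h'(w'_i))_i$ has norm at least 1. The restricted gradient then has norm at least $\frac34$.
- Otherwise some $v$ has $|x_v|\ge(D^2-1)/\sqrt T\ge D\ge a(v)$. At that coordinate $|h'|=1$ and $d'_{a(v)}=\chi_v'=0$, so $|\partial_v\Phi|\le1/(1+D^2)\le\frac14$. Hence $|\partial_{\sigma(v)}F|\ge\frac12$.

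Both cases are contradictions, so $\|w\|\le D^2$.

In this region $\partial_{\sigma(v)}F=\partial_vf(x)$, and $\partial_iF=h'(w_i)$ outside the image of $\sigma$. Thus $\|w'\|_\infty\le\epsilon$, and Lemma 6 applies to $x$ and provides a node $t$. At most $|A(t)|\le r\le k-1$ entries of $w$ exceed $3\epsilon$ in magnitude, so $|w|_{(k)}\le3\epsilon$. Proposition 1 now gives
$$\|\nabla F(w)\|_\infty\le\epsilon(1+3\gamma)<\tfrac12 .$$
By Lemma 6 we must have $t=T$, and so $x_T\ge a(T)/2\ge1$. □

For Remark 1, take $w_{\sigma(v)}=a(v)-\frac12$ for $v\in A(T)$ and all other entries zero. By (14), this $k$-sparse point has zero gradient.

### C.4 One node per round

Suppose that $|x_v|<\epsilon$ for all $v\ge t$. In a neighborhood of $x$ we have $\mathbf S\subseteq[t-1]$, hence $\tau(\mathbf S)\le t-1$. Also $d_{a(v)}(x_v)=0$ there for all $v\ge t$. Therefore, in that neighborhood,
$$\Phi(x)=\Phi(x_1,\dots,x_t,0,\dots,0).\tag{15}$$
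Let $F^{\sigma,t}$ be $F^\sigma$ with $\Phi$ replaced by the right side of (15). It depends only on $\sigma(1),\dots,\sigma(t)$.

Consider a protocol with at most $T-1$ rounds. Fix its random seed and draw $\sigma$ uniformly. Run a simulation in which round $t$ is answered using $F^{\sigma,t}$ in place of $F^\sigma$, with the budget of $Q$ queries enforced. Regard the output as a point of round $T$. In the simulation, the points of round $t$ depend only on $\sigma(1),\dots,\sigma(t-1)$.

Call a point $w$ of round $t$ *lucky* if $\|w\|\le2D^2$ and $|w_{\sigma(v)}|\ge\epsilon$ for some $v\ge t$. A point of norm at most $2D^2$ has at most $4D^4/\epsilon^2$ entries of magnitude at least $\epsilon$. Given $\sigma(1),\dots,\sigma(t-1)$, each later $\sigma(v)$ is uniform on at least $p-T$ indices. The probability that some point is lucky is therefore at most
$$(Q+1)\,T\,\frac{4D^4/\epsilon^2}{p-T}\le\frac1{10},$$
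provided $p\ge CN^5Q$ with $C$ large enough.

Suppose that no point is lucky. Then $F^{\sigma,t}$ and $F^\sigma$ agree near each query of round $t$. This follows from (15) if the query has norm at most $2D^2$, and from the cutoff otherwise. By induction on $t$, the simulation coincides with the real run. Its output has either $\|w\|>2D^2$ or $|w_{\sigma(T)}|<\epsilon$, so by Lemma 7 it is not $\epsilon$-stationary.

Averaging over the seed shows that for some $\sigma$ the success probability is at most $\frac1{10}$. Lemma 3 gives $T\ge cN^{1-\alpha_k}$, which completes the proof. □
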